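# The Price of Online Policy Evaluation for MDPs with General Dynamic Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation under a dynamic risk measure usually relies on a simulator that draws several successors of one state. We determine what is lost when only a single trajectory is available. We consider linear function approximation on a rapidly mixing chain with $N$ states, any discount factor $\gamma$, and any continuous law-invariant monetary risk measure $\rho$. The answer changes at trajectory length $N/\log N$. Well above this length, the trajectory can replace a simulator even if it misses almost every state, and the best linear approximation of the value function can be estimated whatever the quality of the features. Well below it, this is impossible unless $\rho$ is the expectation. In the latter regime, as the approximation error of the features vanishes, the minimax error tends to exactly $\Delta(\rho)/(1-\gamma)$, where $\Delta(\rho)$ is the distance from $\rho$ to the utility-based shortfall risk (UBSR) measures. A fully online temporal-difference algorithm approaches this value with memory and sample size independent of $N$. We compute $\Delta$ for conditional Value-at-Risk and extend the positive result to optimal action values.

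## 1 Introduction

A dynamic risk measure assesses future costs by applying a one-step risk measure at every state (Ruszczyński, 2010). The assessment is nonlinear in the law of the next state, yet a trajectory through a large state space seldom supplies two draws from that law. Risk-neutral evaluation does not suffer from this: on one trajectory, TD(1) finds the best linear approximation of the value function (Tsitsiklis and Van Roy, 1997).

Risk-aware methods usually obtain the missing draws from a simulator (Tamar et al., 2015; Köse and Ruszczyński, 2021; Ruszczyński and Zhang, 2026). Other methods learn auxiliary functions of the state, such as a conditional quantile (Coache et al., 2023; Luo and Delage, 2026). The single-trajectory guarantee of Mandal et al. (2025) for $\chi^2$-robust Q-learning is of this kind. It includes approximation errors for the auxiliary functions and for the Bellman updates.

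Our starting point is the UBSR-TD algorithm of Wang and Delage (2026), which needs neither a simulator nor auxiliary functions. For UBSR measures and sufficiently small discount factors, they prove convergence to a limit whose error is within a constant factor of the best approximation error. They also observe numerically that UBSR-TD(1) misses the best approximation itself. Their work raises two questions about all algorithms. How accurately can a risk measure other than UBSR be evaluated from one trajectory? How long must the trajectory be to recover the best approximation?

We answer both questions for every continuous law-invariant monetary risk measure $\rho$ and every $\gamma\in(0,1)$. With $n$ the trajectory length and $N$ the number of states, our contributions are the following.

- **Replacing the simulator.** If $n\gg N/\log N$, one trajectory suffices to estimate the mean output of any bounded branching simulation of fixed size. This yields the best linear approximation of the value function, and of the optimal action values, without realizability or Bellman completeness.
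- **A matching lower bound.** If $n\ll N/\log N$, no algorithm finds the best approximation unless $\rho$ is the expectation. This holds on chains that mix exactly in two steps, with two features.
- **The exact error below the threshold.** For nearly exact features and $1\ll n\ll N/\log N$, the minimax error is $\Delta(\rho)/(1-\gamma)$. It is approached by running UBSR-TD for a nearby UBSR measure on a coarsening of the features. Asymptotically, storing the trajectory and using unlimited computation cannot improve on this.

Several of our tools have precedents. Weber (2006) and Delbaen et al. (2016) characterize shortfall risk by convexity of level sets, and Noarov and Roth (2023) relate that property to multicalibration. Lemma 1 is a quantitative counterpart, with one step taken from Lipnowski and Ravid (2020). The scale $N/\log N$, Chebyshev estimators and Poisson moment matching come from distribution property estimation (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2016, 2019). Han et al. (2018) apply such methods to entropy rates of Markov chains. Hiding information in the identity of a state is a known obstacle in reinforcement learning (Sutton and Barto, 2018, Section 11.6; Foster et al., 2022). To our knowledge, the simulation theorem, the threshold for dynamic risk and the exact minimax constant are new.

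Section 2 sets up the problem, and Section 3 defines the two algorithms. Section 4 states the guarantees and lower bounds. Section 5 treats control, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

*Notations:* $\mathcal P(S)$ is the set of probability laws on $S$, and $\delta_y$ is the point mass at $y$. The translate of a law $\mu$ by $t$ is $\mu+t$, and $\preceq$ is the usual stochastic order. The total variation and Wasserstein distances are $\mathrm{TV}$ and $W_1$. Logarithms are natural.

### 2.1 Risk Measures

A risk measure $\rho$ maps compactly supported laws on $\mathbb R$ to $\mathbb R$. We write $\rho(Y)$ for its value at the law of $Y$.

**Assumption 1.** The risk measure satisfies:

(a) $\rho(\mu)\le\rho(\nu)$ whenever $\mu\preceq\nu$;

(b) $\rho(\mu+t)=\rho(\mu)+t$ and $\rho(\delta_0)=0$;

(c) $\rho$ is weakly continuous on $\mathcal P([-R,R])$ for every $R>0$.

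By compactness, $\rho$ is uniformly continuous in $W_1$ on each $\mathcal P([-R,R])$. Convexity is not required. The assumption covers conditional Value-at-Risk (CVaR), spectral risk, mean-semideviation and UBSR. It excludes Value-at-Risk and the essential supremum.

**Definition 1.** A *loss function* is a continuous, strictly increasing $\ell:\mathbb R\to\mathbb R$ that has a zero. The UBSR $\mathrm{SR}_\ell(\mu)$ is the unique $t$ with $\int\ell(z-t)\,d\mu(z)=0$.

The zero need not be at the origin, so this class consists of the measures of Wang and Delage (2026) and their shifts by constants.

**Definition 2.** Let $\mathcal Z:=\{\mu\in\mathcal P([-1,1]):\rho(\mu)=0\}$. The *distance from $\rho$ to UBSR* is
$$\Delta(\rho):=\inf_\ell\ \sup_{\mu\in\mathcal Z}\ |\mathrm{SR}_\ell(\mu)-\rho(\mu)|.$$

Taking $\ell(z)=z$ shows that $\Delta(\rho)\le1$.

### 2.2 Risk-aware MDPs

A fixed policy induces a kernel $P$ and a cost $c$ on a finite state space $\mathcal X$. The risk-aware Bellman operator is
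$$(TW)(x):=\rho\big(c(x)+\gamma W(X')\big),\qquad X'\sim P(\cdot|x).$$
It is a $\gamma$-contraction in the supremum norm, and its fixed point is the value function $V$. Fix an integer $\tau\ge2$.

**Assumption 2.** $\mathrm{TV}\big(P^\tau(\cdot|x),P^\tau(\cdot|x')\big)\le1/2$ for all $x,x'\in\mathcal X$.

The chain then has a unique stationary law $q$, and $\mathrm{TV}(P^t(\cdot|x),q)\le2^{-\lfloor t/\tau\rfloor}$. We write $\|f\|_q^2:=\sum_xq(x)f(x)^2$.

### 2.3 Policy Evaluation with Function Approximation

The features $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi(x)\|_2\le1$, and $V_\theta:=\theta^\top\phi$. Fix $B\ge2/(\gamma(1-\gamma))$. Let $\Pi$ be the $\|\cdot\|_q$-projection onto $\{V_\theta:\|\theta\|_2\le B\}$.

Let $\mathfrak M(N)$ be the class of instances $(\mathcal X,P,c,\phi)$, of any dimension $d$, that satisfy Assumption 2, $|\mathcal X|\le N$ and $|c|\le\bar c:=1+2B$. Let $\mathfrak M(N,\eta)$ be the subclass for which some $V^\circ=V_{\theta^\circ}$ with $\|\theta^\circ\|_2\le B$ satisfies
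$$\|V^\circ-V\|_q\le\eta,\qquad |c(x)+\gamma V^\circ(x')-V^\circ(x)|\le1\ \text{ whenever }P(x'|x)>0.\tag{1}$$
The second condition fixes the unit of cost. Any other bound $R$ reduces to it on replacing $\rho(Y)$ by $\rho(RY)/R$.

An estimator observes a stationary trajectory $X_0,\dots,X_n$ and returns any function $\hat V$ on $\mathcal X$. It may be randomized, and it knows everything except $P$. The two minimax errors are
$$\mathcal E_\Pi(n,N):=\inf_{\hat V}\sup_{\mathfrak M(N)}\mathbb E\|\hat V-\Pi V\|_q,\qquad \mathcal E(n,N,\eta):=\inf_{\hat V}\sup_{\mathfrak M(N,\eta)}\mathbb E\|\hat V-V\|_q.$$

## 3 Algorithms

### 3.1 Surrogate UBSR-TD Algorithm

The first algorithm replaces $\rho$ by a nearby UBSR measure. It combines random projection (Ghavamzadeh et al., 2010) with state aggregation (Tsitsiklis and Van Roy, 1996).

Choose a loss function $\ell$ and an integer $k$. Draw $S\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. Partition $[-k,k]^k$ into finitely many cells of diameter at most $1/k$, and treat its complement as one more cell. Let $\iota(x)$ be the cell containing $S\phi(x)$, and put $j_t:=\iota(X_t)$.

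Starting from $W_0=0$, update only the current cell:
$$W_{t+1}(j_t)=\Big[W_t(j_t)+n^{-1/2}\,\ell\big(c(X_t)+\gamma W_t(j_{t+1})-W_t(j_t)\big)\Big]_B,\tag{2}$$
where $[\cdot]_B$ clips to $[-B,B]$. The output is $\hat V(x):=\frac1n\sum_{t<n}W_t(\iota(x))$. Apart from clipping, (2) is UBSR-TD with indicator features.

### 3.2 Signed Replay Algorithm

Let $\mathcal T$ be a finite tree with root $o$ and $m\ge1$ edges. A simulator can sample from the law
$$\Lambda(x_{\mathcal T}):=q(x_o)\prod_{(u,v)}P(x_v|x_u),$$
where the product runs over parent–child pairs. The second algorithm builds a signed estimate of $\Lambda$ from the trajectory.

Let $J$ be the largest even integer with $\Omega:=6^J\le n^{1/(10m)}$, and let $T_J$ be the Chebyshev polynomial of degree $J$. Define
$$p(r):=1-\frac{1-T_J(1-2r)}{2J^2r}=\sum_{i=1}^{J-1}p_ir^i,\qquad \omega(j):=\sum_{i=1}^{J-1}p_i\binom ji\Big/\binom Ji.\tag{3}$$
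Put $b:=\lceil\log^2n\rceil$ and $M:=\lfloor n/(2b(m+1)J)\rfloor$. If $n$ is too small to give $J\ge2$ and $M\ge1$, return $\hat\Lambda=0$. Otherwise proceed as follows.

1. Cut the trajectory into blocks of $b$ transitions, separated by gaps of $b$ transitions. Assign to the root and to each edge its own pool of $J$ groups, with $M$ blocks in each group.
2. Say that a block *visits* $x$ if $x$ is among its first $b$ states. Its *successor of $x$* is the state that follows the first such occurrence.
3. For an edge $e$, let $K_e(x)$ be the number of groups in its pool that contain a block visiting $x$. Let $\hat P_e(\cdot|x)$ be $\omega(K_e(x))$ times the empirical law of the successors of $x$ over the visiting blocks of that pool. Set the row to zero if there are none.
4. Let $\hat q$ be the empirical law of the initial states of the blocks in the root pool. Return
$$\hat\Lambda(x_{\mathcal T}):=\hat q(x_o)\prod_{e=(u,v)}\hat P_e(x_v|x_u).\tag{4}$$

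When $n\ll N$, most rows of $\hat P_e$ are zero. The signed weights $\omega$ compensate for this in expectation.

For policy evaluation we apply (4) to sparse sampling (Kearns et al., 2002). Let $\mathcal T$ be the complete $k$-ary tree of depth $H$. Put $\hat v_u:=0$ at the leaves, and elsewhere
$$\hat v_u:=\rho\Big(\frac1k\sum_{v\text{ child of }u}\delta_{c(x_u)+\gamma\hat v_v}\Big).\tag{5}$$
The output is $V_{\hat\theta}$, where
$$\hat\theta\in\operatorname*{arg\,min}_{\|\theta\|_2\le B}\int\big(V_\theta(x_o)^2-2V_\theta(x_o)\,\hat v_o\big)\,d\hat\Lambda.\tag{6}$$

## 4 Minimax Error of Online Policy Evaluation

Assumption 1 holds throughout. We first express $\Delta(\rho)$ through pairs of populations that cannot be distinguished from one draw per member.

**Definition 3.** A number $s\ge0$ is *ambiguous* if there are a finite set $\mathcal Y\subset[-1+s,1-s]$ and finitely supported distributions $\pi_+,\pi_-$ on $\mathcal P(\mathcal Y)$ that have the same mean and satisfy $\rho=\pm s$ on the support of $\pi_\pm$.

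**Lemma 1.** $\Delta(\rho)$ is the supremum of the ambiguous numbers.

The next two results are the guarantees for the algorithms.

**Theorem 1.** For every $\gamma\in(0,1)$ and $\varepsilon>0$ there are $\ell$, $k$, $n_0$ and $\eta_0>0$, depending only on $(\rho,\gamma,B,\tau,\varepsilon)$, such that surrogate UBSR-TD satisfies
$$\mathbb E\|\hat V-V\|_q\le\frac{\Delta(\rho)}{1-\gamma}+\varepsilon$$
for all $n\ge n_0$, all $N$ and all instances in $\mathfrak M(N,\eta_0)$.

**Theorem 2.** Let a chain with at most $N$ states satisfy Assumption 2. There is a constant $C$, depending only on $m$ and $\tau$, such that for every $n\ge2$ and every function $G$ from $\mathcal X^{\mathcal T}$ to the unit ball of a Euclidean space,
$$\mathbb E\Big\|\int G\,d\hat\Lambda-\int G\,d\Lambda\Big\|_2\le C\Big(\frac{N}{n\log n}+\frac1{\log^2n}\Big).$$

The lower bounds use one family of instances. Let $\mathcal Y\subset[-1,1]$ be finite, $K:=\lfloor N/|\mathcal Y|\rfloor$ and $\mathcal X:=\{1,\dots,K\}\times\mathcal Y$. Given a probability vector $\bar w$ and laws $\xi_1,\dots,\xi_K\in\mathcal P(\mathcal Y)$, define
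$$P\big((i',y')|(i,y)\big):=\bar w_{i'}\,\xi_i(y'),\qquad c(i,y):=y/\gamma,\qquad\phi(i,y):=(1,y)/\sqrt2.\tag{7}$$
Every row of $P^2$ equals $q=\bar w\otimes\sum_i\bar w_i\xi_i$, so these instances belong to $\mathfrak M(N)$. Write $\hat\pi:=\sum_i\bar w_i\delta_{\xi_i}$.

**Lemma 2.** Let $\pi_\pm$ be finitely supported distributions on $\mathcal P(\mathcal Y)$ with the same mean, and let $\epsilon\in(0,1)$. Suppose that $n\to\infty$ and $n\log N/N\to0$. There are laws $\mathbb P_\pm$ for $(\bar w,\xi_1,\dots,\xi_K)$ such that:

(a) the two resulting marginal laws of $(X_0,\dots,X_n)$ are at total variation distance $o(1)$;

(b) with $\mathbb P_\pm$-probability $1-o(1)$, we have $\min_i\bar w_i\ge(1-\epsilon)/K$ and $\mathrm{TV}(\hat\pi,\pi_\pm)\le\epsilon$.

Together these results give the main theorem.

**Theorem 3.** Let $\gamma\in(0,1)$, let $N=N_n\ge2$, and let $n\to\infty$.

(i) If $n\log N/N\to\infty$, then $\mathcal E_\Pi(n,N)\to0$. In particular, $\limsup_n\mathcal E(n,N,\eta)\le\eta$ for every $\eta\ge0$.

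(ii) If $n\log N/N\to0$ and $\rho$ differs from the expectation somewhere on $\mathcal P([-1,1])$, then $\liminf_n\mathcal E_\Pi(n,N)>0$.

(iii) If $n\log N/N\to0$, then
$$\lim_{\eta\downarrow0}\liminf_n\mathcal E(n,N,\eta)=\lim_{\eta\downarrow0}\limsup_n\mathcal E(n,N,\eta)=\frac{\Delta(\rho)}{1-\gamma}.$$

Wang and Delage (2026) regard an approximation as good when its error is at most a constant times the best approximation error. Consider the corresponding uniform guarantee
$$\mathbb E\|\hat V-V\|_q\le C\|\Pi V-V\|_q+o(1).$$
Above the threshold, part (i) gives it with $C=1$. Below the threshold, part (iii) rules out every finite $C$ whenever $\Delta(\rho)>0$. Part (ii) shows that no modification of UBSR-TD(1) can recover $\Pi V$ from a number of samples independent of $N$, except in the risk-neutral case.

**Remark 1.** UBSR measures have $\Delta=0$. Conversely, suppose that two laws on $[-1/2,1/2]$ have risk zero and some mixture $\bar\mu$ of them has risk $t\ne0$. The two laws and $\bar\mu-t$ lie in $\mathcal Z$. Since the UBSR of a mixture lies between the UBSRs of its components, $\Delta(\rho)\ge|t|/2$. Thus, in a suitable unit of cost, every risk measure with a nonconvex level set has $\Delta>0$.

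**Example 1 (CVaR).** Let $\rho(Y)=\min_t\{t+\mathbb E(Y-t)^+/(1-\beta)\}$ with $\beta\in(0,1)$. Appendix A.6 shows that
$$\Delta(\rho)=\frac{1+2\beta-\sqrt{1+4\beta}}{4\beta}.\tag{8}$$
At level $\beta=0.95$, the minimax error below the threshold is about $0.187/(1-\gamma)$, although the features represent $V$ almost exactly.

## 5 Extensions

Theorem 2 does not depend on what is computed on the tree, so it also applies to control. Consider an MDP with at most $N$ states and costs $|c(x,a)|\le\bar c$. Its optimal action values solve
$$Q^*(x,a)=\rho\big(c(x,a)+\gamma\min_{a'}Q^*(X',a')\big),\qquad X'\sim P(\cdot|x,a).$$
We observe the states and actions along a stationary trajectory of a behavior policy.

**Corollary 1.** Fix $\beta_0>0$. Suppose that the behavior policy selects every action at every state with probability at least $\beta_0$, and that its state chain satisfies Assumption 2. If $n\to\infty$ and $n\log N/N\to\infty$, there are estimators $\hat Q$ such that, uniformly over these MDPs,
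$$\max_a\ \mathbb E\|\hat Q(\cdot,a)-\Pi Q^*(\cdot,a)\|_q\to0.$$

## 6 Conclusions

For every continuous law-invariant monetary risk measure, a trajectory much longer than $N/\log N$ recovers the same approximation as a simulator. With a much shorter trajectory and accurate features, the minimax strategy is to evaluate a nearest UBSR measure, and the resulting error is $\Delta(\rho)/(1-\gamma)$.

The results are asymptotic. The number of cells in (2) and the size of the tree in (5) grow quickly with the horizon and the accuracy, so we make no claim of practical efficiency. The exact error in the window $n\asymp N/\log N$ remains open, as does the case of discontinuous risk measures.

## References

- Coache, A., Jaimungal, S., and Cartea, Á. (2023). Conditionally elicitable dynamic risk measures for deep reinforcement learning. *SIAM J. Financial Math.* 14.
- Delbaen, F., Bellini, F., Bignozzi, V., and Ziegel, J. (2016). Risk measures with the CxLS property. *Finance Stoch.* 20.
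- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Ghavamzadeh, M., Lazaric, A., Maillard, O., and Munos, R. (2010). LSTD with random projections. *NeurIPS*.
- Han, Y., Jiao, J., Lee, C.-Z., Weissman, T., Wu, Y., and Yu, T. (2018). Entropy rate estimation for Markov chains with large state space. *NeurIPS*.
- Kearns, M., Mansour, Y., and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
- Köse, Ü., and Ruszczyński, A. (2021). Risk-averse learning by temporal difference methods with Markov risk measures. *JMLR* 22.
- Lipnowski, E., and Ravid, D. (2020). Cheap talk with transparent motives. *Econometrica* 88.
- Luo, Y., and Delage, E. (2026). Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857.
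- Mandal, S., Murthy, Y., and Srikant, R. (2025). Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721.
- Noarov, G., and Roth, A. (2023). The statistical scope of multicalibration. *ICML*.
- Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125.
- Ruszczyński, A., and Zhang, T. (2026). Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654.
- Sutton, R., and Barto, A. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.
- Tamar, A., Chow, Y., Ghavamzadeh, M., and Mannor, S. (2015). Policy gradient for coherent risk measures. *NeurIPS*.
- Tsitsiklis, J., and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Mach. Learn.* 22.
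- Tsitsiklis, J., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- Valiant, G., and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Wang, W., and Delage, E. (2026). Online policy evaluation for MDPs with dynamic UBSR measures. arXiv:2607.23030.
- Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance* 16.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A: Omitted Proofs in Sections 4 and 5

### A.1 Proof of Lemma 1

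Let $s$ be ambiguous, with common mean $\bar\mu$. If $\xi$ is in the support of $\pi_\pm$, then $\xi\mp s\in\mathcal Z$. Suppose that $\sup_{\mathcal Z}|\mathrm{SR}_\ell|<s$ for some $\ell$. Then $\int\ell\,d\xi$ is positive on the support of $\pi_+$ and negative on that of $\pi_-$. This makes $\int\ell\,d\bar\mu$ both positive and negative. Hence $s\le\Delta(\rho)$.

Zero is ambiguous, so it remains to show that every $s\in(0,\Delta(\rho))$ is ambiguous. Fix $s'\in(s,\Delta(\rho))$.

*Step 1: separation.* Let $\mathcal K$ be the set of barycenters of probability measures on the compact set $\mathcal Z$. It is convex and weakly compact. We claim that
$$\mu+s'\preceq\nu-s'\quad\text{for some }\mu,\nu\in\mathcal K.\tag{9}$$
Write $F_\mu$ for the distribution function of $\mu$. If (9) fails, the compact convex set
$$\{F_{\mu+s'}-F_{\nu-s'}:\mu,\nu\in\mathcal K\}\subset L^2[-2,2]$$
misses the closed cone of nonnegative functions. Strict separation gives $g\ge0$ whose inner products with this set are negative and bounded away from zero. After adding a small constant, we may assume that $g>0$.

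Extend $g$ by $1$ outside $[-2,2]$, and let $\ell$ be an antiderivative. For laws $\xi$ on $[-2,2]$ we have $\int\ell\,d\xi=\ell(2)-\int_{-2}^2gF_\xi$. Therefore
$$\int\ell(z+s')\,d\mu>\int\ell(z-s')\,d\nu\qquad\text{for all }\mu,\nu\in\mathcal K.$$
Choose the constant of integration so that zero separates the two sides. Then $\ell$ is a loss function with $|\mathrm{SR}_\ell|\le s'$ on $\mathcal Z$. This contradicts $s'<\Delta(\rho)$ and proves (9).

*Step 2: discretization.* The ordering (9) forces both laws in it to be supported on $I:=[-1+s',1-s']$. Let $\mathcal Y\subset I$ be a finite grid that contains the endpoints and has mesh less than $s'-s$. Define
$$\mathcal C_+:=\{\xi\in\mathcal P(\mathcal Y):\rho(\xi)\ge s\},\qquad\mathcal C_-:=\{\xi\in\mathcal P(\mathcal Y):\rho(\xi)\le-s\}.$$
Round both laws in (9) down to the grid, obtaining $\mu'\preceq\nu'$. Rounding lowers the risk of each component by at most $s'-s$, so $\mu'$ and $\nu'$ are barycenters of measures on $\mathcal C_+$ and $\mathcal C_-$. These sets are compact and finite-dimensional, and hence $\mu'\in\operatorname{conv}\mathcal C_+$ and $\nu'\in\operatorname{conv}\mathcal C_-$.

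The quantile coupling gives a Markov kernel that moves mass only upward and maps $\mu'$ to $\nu'$. It maps $\mathcal C_+$ into itself. Thus $\bar\mu:=\nu'$ lies in both convex hulls.

*Step 3: exact levels.* If $\rho(\bar\mu)>s$, move $\bar\mu$ along a segment toward a point of $\mathcal C_-$ until its risk equals $s$. The new point lies in $\operatorname{conv}\mathcal C_-$ and in $\mathcal C_+$. The case $\rho(\bar\mu)<-s$ is symmetric. We may therefore assume that $|\rho(\bar\mu)|\le s$.

If $\rho(\bar\mu)=s$, take $\pi_+:=\delta_{\bar\mu}$. Otherwise write $\bar\mu=\sum_j\lambda_j\xi_j$ with $\xi_j\in\mathcal C_+$. Following Lipnowski and Ravid (2020), choose $t_j\in(0,1]$ such that $\bar\mu+t_j(\xi_j-\bar\mu)$ has risk $s$. Let $\pi_+$ give this law a weight proportional to $\lambda_j/t_j$. Its mean is $\bar\mu$, because $\sum_j\lambda_j(\xi_j-\bar\mu)=0$. The same construction gives $\pi_-$. ∎

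### A.2 Proof of Theorem 1

Choose $s\in(\Delta(\rho),2]$ and $h>0$ such that
$$r:=\frac{s+3h}{1-\gamma}\le\frac{\Delta(\rho)}{1-\gamma}+\frac\varepsilon2,$$
and choose $\ell$ with $\sup_{\mathcal Z}|\mathrm{SR}_\ell|<s$. There is $\kappa>0$ such that every $\mu\in\mathcal P([-1,1])$ with $|\rho(\mu)|\le\kappa$ satisfies
$$\int\ell(z-s)\,d\mu\le-\kappa,\qquad\int\ell(z+s)\,d\mu\ge\kappa.\tag{10}$$
Otherwise, a weak limit of counterexamples as $\kappa\downarrow0$ would lie in $\mathcal Z$ and have $|\mathrm{SR}_\ell|\ge s$.

Let $L:=\max_{|z|\le1+4B}|\ell(z)|$, so that $\kappa\le L$, and let $a:=n^{-1/2}$. Constants $C$ below depend only on $\rho,\gamma,B,\varepsilon$ and the choices just made. In particular, they do not depend on $k$ or $\eta$.

*Step 1: exceptional states.* In each bounded cell $j$ pick a point $z_j$, and put $U(j):=[\langle S\theta^\circ,z_j\rangle]_B$. Put $U:=0$ on the unbounded cell. We identify functions of the cell with functions of the state through $\iota$.

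The variable $\langle S\theta^\circ,S\phi(x)\rangle$ has mean $V^\circ(x)$ and variance at most $2B^2/k$. Moreover, $\mathbb E\|S\theta^\circ\|_2\le B$ and $\mathbb P(\|S\phi(x)\|_2>k)\le k^{-2}$. Hence
$$\mathbb E|U(x)-V^\circ(x)|\le B\big(\sqrt{2/k}+k^{-1}+k^{-2}\big)\le4B/\sqrt k.\tag{11}$$

Let $Z_t:=c(X_t)+\gamma V^\circ(X_{t+1})-V^\circ(X_t)$, and let $\mu_x\in\mathcal P([-1,1])$ be its law given $X_t=x$. The analogous law with $V$ in place of $V^\circ$ has risk zero and is supported on a fixed compact interval. The $q$-average of the $W_1$-distance between the two laws is at most $2\eta$. Define
$$\mathcal B:=\{x:|\rho(\mu_x)|>\kappa\ \text{ or }\ |U(x)-V^\circ(x)|>h\}.$$
By uniform continuity, Markov's inequality and (11), $\mathbb E\,q(\mathcal B)\to0$ as $k\to\infty$ and $\eta\to0$, uniformly over instances.

*Step 2: drift.* Condition on $S$. Put $f_t:=W_t-U$, $u_t:=f_t(j_t)$ and $u_t':=f_t(j_{t+1})$. Then $|f_t|\le2B$ and $|u_{t+1}-u_t'|\le aL$. Choose $\lambda>0$ with $2Le^{-\lambda h}=\kappa/2$, and define
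$$g(u):=\big(e^{\lambda(u-r)}-1\big)^+,\qquad\Psi_t:=\sum_j\int_0^{f_t(j)}g(u)\,du\ \ge0.$$
Let $D_t$ be the argument of $\ell$ in (2). Since $|U|\le B$, clipping cannot increase $\Psi$. Since $g$ is Lipschitz on bounded intervals,
$$\Psi_{t+1}\le\Psi_t+a\,g(u_t)\ell(D_t)+Ca^2.\tag{12}$$

Suppose that $X_t,X_{t+1}\notin\mathcal B$, $u_t>r$ and $u_t'\le u_t+h$. Then
$$D_t\le Z_t+\gamma u_t'-u_t+2h\le Z_t-(1-\gamma)u_t+3h\le Z_t-s.$$
If $u_t\le r$, then $g(u_t)=0$. If $u_t'>u_t+h$, then $g(u_t)\le e^{-\lambda h}g(u_t')$. In all cases, therefore,
$$g(u_t)\ell(D_t)\le g(u_t)\ell(Z_t-s)+\frac\kappa2g(u_t')+C\big(\mathbf 1_{\mathcal B}(X_t)+\mathbf 1_{\mathcal B}(X_{t+1})\big).$$
The variable $u_t$ is determined by $X_0,\dots,X_t$. Taking expectations and using (10) and stationarity gives
$$\mathbb E[g(u_t)\ell(D_t)]\le-\kappa\,\mathbb Eg(u_t)+\frac\kappa2\,\mathbb Eg(u_{t+1})+C\big(q(\mathcal B)+a\big).$$
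Insert this in (12) and sum over $t<n$. Use $g(u)\ge\lambda(u-r)^+$ and $\Psi_0\le Cm_k$, where $m_k$ is the number of cells. The same argument applies to $-f_t$ with the second inequality in (10). Together they yield
$$\frac1n\sum_{t<n}\mathbb E(|u_t|-r)^+\le C\big(q(\mathcal B)+m_kn^{-1/2}\big).\tag{13}$$

*Step 3: the stationary norm.* Let $l:=\lceil n^{1/4}\rceil$ and $t<n-l$. We have $\|f_{t+l}-f_t\|_\infty\le alL$. Given $X_0,\dots,X_t$, the law of $X_{t+l}$ is within $2^{-\lfloor l/\tau\rfloor}$ of $q$. Hence
$$\mathbb E\sum_xq(x)(|f_t(x)|-r)^+\le\mathbb E(|u_{t+l}|-r)^++o(1),$$
uniformly over instances. Put $e:=(|\hat V-U|-r)^+$. Averaging over $t$ and $S$, convexity and (13) give, for fixed $k$,
$$\mathbb E\sum_xq(x)e(x)\le C\,\mathbb Eq(\mathcal B)+o(1).$$
Finally,
$$\|\hat V-V\|_q\le r+\|e\|_q+\|U-V^\circ\|_q+\eta.$$
Both $e$ and $|U-V^\circ|$ are at most $2B$, so their squared norms are at most $2B$ times their $q$-means. Choose $k$ large and $\eta_0$ small, and then $n_0$ large. By Step 1, the last three terms then have total expectation at most $\varepsilon/2$. ∎

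### A.3 Proof of Theorem 2

By enlarging $C$, we may assume that $n$ is large in terms of $m$ and $\tau$. All asymptotic notation in this proof depends only on these two parameters.

*Step 1: the weights.* For $r=\sin^2\vartheta$, (3) gives $1-p(r)=\big(\sin(J\vartheta)/(J\sin\vartheta)\big)^2$. Since $J$ is even,
$$p(0)=0,\qquad p(1)=1,\qquad0\le1-p(r)\le\min\{1,1/(J^2r)\}\quad\text{on }[0,1].\tag{14}$$
All roots of $r\mapsto T_J(1-2r)$ are positive. Its coefficients therefore alternate in sign, and their absolute values sum to $T_J(3)\le6^J$. Consequently $|\omega|\le\Omega$ on $\{0,\dots,J\}$. Also $\omega(0)=0$ and $\omega(J)=1$. If $K$ is binomial with parameters $J$ and $r$, then $\mathbb E\binom Ki=\binom Jir^i$, so $\mathbb E\,\omega(K)=p(r)$.

The joint law of the blocks is within total variation distance $n2^{-\lfloor b/\tau\rfloor}$ of the law of independent stationary blocks. This is smaller than any power of $1/n$, whereas $\sum|\hat\Lambda|\le\Omega^m\le n^{1/10}$. We may therefore treat the blocks as independent.

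*Step 2: bias of one kernel.* Let $r_x$ be the probability that a group contains a block visiting $x$. By the Markov property at the first visit, conditionally on which blocks visit $x$, their successors of $x$ are independent with law $P(\cdot|x)$. Thus
$$\mathbb E\hat P_e(\cdot|x)=\tilde P(\cdot|x):=p(r_x)P(\cdot|x).$$
Suppose that $q(x)>0$. Let $R$ count the occurrences of $x$ among the first $b$ states of the blocks in one group. Then $\mathbb ER=Mbq(x)$. Within a block, the covariance of the occurrence indicators at lag $t$ is at most $q(x)2^{-\lfloor t/\tau\rfloor}$. Hence $\operatorname{Var}R\le4\tau\,\mathbb ER$.

The inequality $r_x\ge(\mathbb ER)^2/\mathbb ER^2$ now gives $1/r_x\le1+4\tau/(Mbq(x))$. Since $J\asymp\log n$ and $Mb\asymp n/J$, (14) implies
$$\sum_xq(x)\big(1-p(r_x)\big)\le\frac1{J^2}\Big(1+\frac{4\tau N}{Mb}\Big)=O\Big(\frac1{\log^2n}+\frac N{n\log n}\Big).\tag{15}$$

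*Step 3: fluctuation of one kernel.* We claim that for every fixed vector-valued $g$ with $\|g(x,y)\|_2\le1$,
$$\mathbb E\Big\|\sum_{x,y}q(x)\big(\hat P_e-\tilde P\big)(y|x)\,g(x,y)\Big\|_2\le\Omega\,n^{-1/8+o(1)}.\tag{16}$$

First restrict the sum to states with $q(x)\le n^{-3/4}$. Replacing one block changes at most $2b$ rows of $\hat P_e$, so it changes the restricted sum by at most $4b\Omega n^{-3/4}$ in norm. The sum is centered, and there are at most $n/b$ blocks. The Efron–Stein inequality, summed over coordinates, bounds its expected squared norm by $8b\Omega^2n^{-1/2}$.

Next fix a state with $q(x)>n^{-3/4}$. Each block visits it with probability at least $q(x)$, and $Mq(x)\ge n^{1/4-o(1)}$. By Chernoff's bound, outside an event of probability at most $\exp(-n^{1/5})$, every group has at least $Mq(x)/2$ visiting blocks. In that case the weight is $\omega(J)=1$. Given the visit indicators, $\sum_y\hat P_e(y|x)g(x,y)$ is then an average of at least $n^{1/4-o(1)}$ independent vectors with mean $\sum_yP(y|x)g(x,y)$.

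Its expected distance from that vector is thus at most $n^{-1/8+o(1)}$, with the exceptional event contributing negligibly. Its expected distance from its own expectation is at most twice as large. Summing with weights $q(x)$ completes the proof of (16).

*Step 4: the tree.* In $\int G\,d\hat\Lambda$, first replace $\hat q$ by $q$. Given the edge pools, $\hat q$ integrates a function of norm at most $\Omega^m$. The expected norm of the change is therefore at most $\Omega^m(JM)^{-1/2}$.

Next replace each $\hat P_e$ by $\tilde P$, treating ancestors before descendants. When $e=(u,v)$ is treated, the change has the form
$$\sum_{x,y}(\hat P_e-\tilde P)(y|x)\,h(x,y),$$
where $h(x,y)$ is the sum of $G$ times all remaining factors, over configurations with $x_u=x$ and $x_v=y$. The function $h$ is independent of the pool of $e$.

To bound $h$, take absolute values. Each remaining edge off the path from $o$ to $u$ can be summed out, starting from the leaves, at the cost of a factor $\Omega$. The edges on the path already carry $\tilde P$, with $0\le\tilde P\le P$, so by stationarity they contribute at most $q(x)$. Hence
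$$\|h(x,y)\|_2\le\Omega^{m-1}q(x).$$
By (16), each replacement costs at most $\Omega^mn^{-1/8+o(1)}\le n^{-1/40+o(1)}$ in expectation.

After all replacements, the measure has density $\prod_{(u,v)}p(r_{x_u})\in[0,1]$ with respect to $\Lambda$. Under $\Lambda$, every vertex has marginal law $q$. The missing mass is therefore at most $m$ times the left side of (15). Adding the errors proves the theorem. ∎

### A.4 Proof of Lemma 2

*Step 1: the priors.* Let $A:=6/\epsilon$ and $D:=\lceil\log K\rceil$. Put $t_0:=1$ and $t_j:=Aj^2$ for $1\le j\le D$. Lagrange interpolation at $0,t_1,\dots,t_D$, evaluated at $1$, gives
$$\sum_{j=0}^D\sigma_jt_j^{\,r}=0\quad(1\le r\le D),\tag{17}$$
where $\sigma_0:=1$ and, for $j\ge1$,
$$\sigma_j:=-\frac1{t_j}\prod_{\substack{1\le i\le D\\ i\ne j}}\frac{1-t_i}{t_j-t_i}.$$
For $j\ge1$,
$$|\sigma_j|\le\frac1{Aj^2}\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}=\frac1{Aj^2}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{Aj^2}.$$
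Thus $\sum_{j\ge1}|\sigma_j|\le4/A$.

Independently for each index $i\le K$, draw a level $j\in\{0,\dots,D\}$ with probability $|\sigma_j|/(t_jZ)$, where $Z\ge1$ is the normalizing constant. Set $w_i:=t_j$. Under $\mathbb P_\pm$, draw $\xi_i$ from $\pi_\pm$ if $\sigma_j>0$, and from $\pi_\mp$ otherwise. Finally, let $\bar w_i:=w_i/\sum_{i'}w_{i'}$.

*Step 2: part (b).* The total weight of the indices with nonzero level has mean at most $4K/A$ and variance at most $KA^2D^4$. It is therefore at most $5K/A$ with probability $1-o(1)$. On that event,
$$K\le\sum_iw_i\le(1+5/A)K,$$
which gives the bound on $\bar w_i$. There are also at least $K/6$ indices of level zero, and they carry $\bar w$-mass at least $1-5/A$. Their laws $\xi_i$ are independent draws from $\pi_\pm$. The law of large numbers gives $\mathrm{TV}(\hat\pi,\pi_\pm)\le6/A=\epsilon$ with probability $1-o(1)$.

*Step 3: part (a).* Let $z_i:=w_i\xi_i\in\mathbb R^{\mathcal Y}$. For a multi-index $\alpha$ of total degree $r$,
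$$\mathbb E_+z_i^\alpha-\mathbb E_-z_i^\alpha=\frac1Z\Big(\sum_j\sigma_jt_j^{\,r-1}\Big)\int\xi^\alpha\,d(\pi_+-\pi_-)(\xi).$$
The integral vanishes for $r\le1$. The sum vanishes for $2\le r\le D+1$, by (17). Hence all moments of $z_i$ of degree at most $D+1$ agree.

Put $\nu:=2(n+2)/K$. Given the $z_i$, draw independent Poisson counts $C_{iy}$ with means $\nu z_i(y)$. Then
$$\mathbb P_\pm(C_{i\cdot}=\alpha)=\mathbb E_\pm\big[e^{-\nu w_i}(\nu z_i)^\alpha/\alpha!\big],\qquad w_i=\sum_yz_i(y)\le AD^2.$$
Expand the exponential and subtract the two expressions. Terms of total degree at most $D+1$ cancel. Under either prior, the absolute values of the terms of total degree $r$, summed over $\alpha$, contribute $\mathbb E_\pm(2\nu w_i)^r/r!$. The total variation distance for one index is therefore at most
$$\sum_{r>D}\frac{(2\nu AD^2)^r}{r!}\le\sum_{r>D}(2e\nu AD)^r\le e^{-2D}\le K^{-2}$$
for large $n$, because $\nu D\to0$. The indices are independent, so the distance between the laws of the full count arrays is at most $1/K$.

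The total count is conditionally Poisson with mean at least $2(n+2)$. It is thus at least $n+2$ with probability $1-o(1)$. Given the $z_i$ and the total count, a uniformly random ordering of the counted pairs is an independent sample from the law $\bar w_i\xi_i(y)$.

Label the first $n+2$ pairs $(I_t,Y_{t+1})$, for $t=-1,\dots,n$. Then $X_t:=(I_t,Y_t)$, $0\le t\le n$, is a stationary trajectory of (7). This construction is the same under both priors, which proves (a). ∎

### A.5 Proof of Theorem 3 and Corollary 1

*Part (i).* Let $e_h(k)$ be the supremum, over instances and states $x$, of the mean absolute difference between $\hat v_u$ and $(T^h0)(x)$. Here $u$ has height $h$, and its subtree is simulated from $x_u=x$. Clearly $e_0(k)=0$.

All values in (5) are bounded by $\bar c/(1-\gamma)$. The empirical law in (5) is at expected $W_1$-distance at most $e_{h-1}(k)+O(k^{-1/2})$ from the law of $c(x)+\gamma(T^{h-1}0)(X')$. Uniform continuity and induction show that $e_h(k)\to0$ as $k\to\infty$, for each $h$. Also $\|T^H0-V\|_\infty\le\gamma^H\bar c/(1-\gamma)$. Given $\epsilon>0$, we can thus fix $H$ and $k$, independently of the instance, such that
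$$\int|\hat v_o-V(x_o)|\,d\Lambda\le\epsilon.$$

Let $\Sigma:=\mathbb E_q[\phi\phi^\top]$ and $\zeta:=\mathbb E_q[\phi V]$. Let $\hat\Sigma$ and $\hat\zeta$ be the $\hat\Lambda$-integrals of $\phi(x_o)\phi(x_o)^\top$ and $\phi(x_o)\hat v_o$. Eventually $n\ge\sqrt N$, so $N/(n\log n)\to0$. Theorem 2 gives, uniformly over instances,
$$\mathbb E\|\hat\Sigma-\Sigma\|_F=o(1),\qquad\mathbb E\|\hat\zeta-\zeta\|_2\le\epsilon+o(1).$$
The projection inequality for a convex set and the optimality of $\hat\theta$ in (6) imply
$$\|V_{\hat\theta}-\Pi V\|_q^2\le\|V_{\hat\theta}-V\|_q^2-\|\Pi V-V\|_q^2\le2B^2\|\hat\Sigma-\Sigma\|_F+4B\|\hat\zeta-\zeta\|_2.$$
Hence $\limsup_n\mathcal E_\Pi\le2\sqrt{B\epsilon}$, and $\epsilon$ is arbitrary. The second assertion follows from the triangle inequality.

*A two-point bound.* Let $\pi_\pm$ be as in Lemma 2, with mean $\bar\mu$, and let $\Xi$ be the union of their supports. For $\pi\in\mathcal P(\Xi)$, let $v_\pi:\Xi\to\mathbb R$ solve
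$$v_\pi(\xi)=\rho\big(Y+\gamma v_\pi(\xi')\big),\qquad Y\sim\xi\text{ and }\xi'\sim\pi\text{ independent}.$$
This is the fixed point of a $\gamma$-contraction that depends continuously on $\pi$. So $v_\pi$ is continuous in $\pi$, and $|v_\pi|\le1/(1-\gamma)$.

For the instance (7), substitution in the Bellman equation gives $V(i,y)=y/\gamma+v_{\hat\pi}(\xi_i)$. Under $q$, the coordinates $i$ and $y$ are independent. Therefore
$$\Pi V(i,y)=y/\gamma+\int v_{\hat\pi}\,d\hat\pi.$$
The norm constraint is satisfied here: for $|t|\le1/(1-\gamma)$, the parameter of $y/\gamma+t$ has norm at most $\sqrt2/(\gamma(1-\gamma))\le B$.

Define
$$b_\pm:=\int v_{\pi_\pm}\,d\pi_\pm,\qquad F_\pm(i,y):=y/\gamma+b_\pm,\qquad\Gamma:=|b_+-b_-|.$$
Let $q_0$ be the product of the uniform law on $\{1,\dots,K\}$ and $\bar\mu$. Let $\mathcal G_\pm$ be the event in Lemma 2(b). On this event,
$$\|\Pi V-F_\pm\|_q\le\epsilon',\qquad\|\cdot\|_q\ge(1-\epsilon')\|\cdot\|_{q_0},\tag{18}$$
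where $\epsilon'$ does not depend on $n$ and tends to zero with $\epsilon$.

For any estimator, the variables $\min\{\|\hat V-F_\pm\|_{q_0},\Gamma\}$ have sum at least $\Gamma$. They are bounded functions of the trajectory and the estimator's own randomness. By Lemma 2(a), their respective expectations under $\mathbb P_+$ and $\mathbb P_-$ have sum at least $\Gamma-o(1)$. With Lemma 2(b) and (18), this gives
$$\max_\pm\ \mathbb E_\pm\big[\|\hat V-F_\pm\|_q\,\mathbf 1_{\mathcal G_\pm}\big]\ge(1-\epsilon')\,\Gamma/2-o(1),\tag{19}$$
uniformly over estimators.

*Part (ii).* Combining (18) and (19) and letting $\epsilon\downarrow0$ gives $\liminf_n\mathcal E_\Pi\ge\Gamma/2$. It remains to find priors with $\Gamma>0$.

Let $Y$ have a finitely supported law $\bar\mu$ on $[-1,1]$. Let $\pi_+$ be the law of $\delta_Y$, and let $\pi_-:=\delta_{\bar\mu}$. Solving for $v_{\pi_\pm}$ gives
$$b_+=\mathbb EY+\frac{\rho(\gamma Y)}{1-\gamma},\qquad b_-=\frac{\rho(Y)}{1-\gamma}.$$
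If these agree for every such $Y$, then
$$\rho(\gamma^jY)-\rho(\gamma^{j+1}Y)=(1-\gamma)\gamma^j\,\mathbb EY\qquad\text{for all }j\ge0.$$
Summing over $j$ gives $\rho(Y)=\mathbb EY$. By continuity, $\rho$ is then the expectation on $\mathcal P([-1,1])$, contrary to the hypothesis.

*Part (iii).* The limits in $\eta$ exist by monotonicity, and Theorem 1 gives the upper bound. For the lower bound, fix $\eta>0$ and an ambiguous $s$, with its priors $\pi_\pm$.

On the support of $\pi_\pm$, the function $v_{\pi_\pm}$ is the constant $\pm s/(1-\gamma)$. Thus $b_\pm=\pm s/(1-\gamma)$ and $\Gamma=2s/(1-\gamma)$. On $\mathcal G_\pm$,
$$\|V-F_\pm\|_q^2=\int(v_{\hat\pi}-b_\pm)^2\,d\hat\pi,$$
which tends to zero with $\epsilon$, uniformly in $n$. The temporal difference of $F_\pm$ on a transition to $(i',y')$ is $y'\mp s\in[-1,1]$. For small $\epsilon$, the instance therefore satisfies (1) with $V^\circ=F_\pm$, and so belongs to $\mathfrak M(N,\eta)$.

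Applying (19) and letting $\epsilon\downarrow0$ gives $\liminf_n\mathcal E(n,N,\eta)\ge s/(1-\gamma)$. Lemma 1 completes the proof of the theorem.

*Corollary 1.* The pairs $(A_{t-1},X_t)$ form a stationary Markov chain with at most $N/\beta_0$ states. It satisfies Assumption 2 with $\tau+1$ in place of $\tau$. In its simulation tree, the children of a vertex with state $x$ are independent pairs $(a,x')$. The action $a$ follows the behavior policy, and $x'\sim P(\cdot|x,a)$.

For each action $a$, apply $\rho$ to the empirical law of $c(x,a)+\gamma\hat v_v$ over the children labeled $a$, returning zero if there are none. Let $\hat v_u$ be the minimum of these numbers. With probability tending to one as $k\to\infty$, uniformly in $x$, each action labels at least $\beta_0k/2$ children. The induction in part (i) therefore shows that the action values at the root approximate $Q^*(x_o,a)$ in mean, uniformly over MDPs. The rest of part (i) applies to each action separately. ∎

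### A.6 Proof of (8)

Let $\alpha:=1-\beta$, and let $t\in(0,1)$ solve $t=\beta(1-t)^2$. The right side of (8) is $t/2$. Put
$$w:=\frac{1-t}{2-t},\qquad u:=\frac{\alpha w}{1-\alpha w}.$$
The equation for $t$ gives $\beta w/(1-\alpha w)=t$, that is, $\beta u/\alpha=t$.

*Lower bound.* The laws $\delta_0$ and $\xi:=(1-\alpha w)\delta_{t-1}+\alpha w\,\delta_1$ both have CVaR zero. Mix them with weight $\beta/(1-\alpha w)\le1$ on $\xi$. The mixture has mass exactly $\beta$ at $t-1$, so its CVaR is $\beta w/(1-\alpha w)=t$. Shift all three laws by $-t/2$. This shows that $t/2$ is ambiguous.

*Upper bound.* Let $Y\in[t-1,1]$ have CVaR zero. The minimum defining CVaR is attained at some $-a\in[t-1,0]$, and then $\mathbb E(Y+a)^+=\alpha a$. If $a\le u$, then
$$\mathbb E(Y+u)^+\le\alpha a+u-a\le u.$$
If $a>u$, then $(Y+u)^+\le\frac{1+u}{1+a}(Y+a)^+$, and so
$$\mathbb E(Y+u)^+\le(1+u)\frac{\alpha a}{1+a}\le(1+u)\alpha w=u.$$
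The bound $\mathbb E(Y+u)^+\le u$ is preserved by mixing. Hence every mixture of such laws has CVaR at most $-u+u/\alpha=t$.

Suppose that some $s>t/2$ were ambiguous, and shift its common mean by $s$. The result is a mixture of laws on $[t-1,1]$ with CVaR zero, so its CVaR is at most $t$. It is also a mixture of laws with CVaR $2s$. Being a minimum of affine functions of the law, CVaR is concave under mixing, so this law has CVaR at least $2s>t$. This is a contradiction, and Lemma 1 gives $\Delta(\rho)=t/2$. ∎
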